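\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\SubOpt}{\operatorname{SubOpt}}
\newcommand{\KL}{\operatorname{KL}}

\title{\bf When Do Rewards and Transitions Separate?\\ Minimax Label and Trajectory Complexity of\\ Generalized Linear Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
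When transitions are linear and rewards have a model of their own, each Bellman backup is the sum of a reward part and a continuation part. We determine when the statistical costs of the two parts also add. Consider adaptively collected data, $A$ actions, transition dimension $d_p$ and an arbitrary reward class of dimension $d_r$. Up to logarithms and powers of the horizon, the minimax cost of an $\eps$-optimal policy with binary rewards is the product $Ad_rd_p/\eps^2$. With beta, Gaussian or Poisson rewards it is $Ad_r/\eps^2+d_p\min\{Ad_r/\eps^2,A^2/\eps^4\}$, which is additive at fixed accuracy. For outcomes on a finite scale, the costs add for every reward class if and only if no reward distribution is a mixture of the others. Logistic rewards, although binary, escape the product. For them $d_r/\eps^2+A(d_r+d_p)/\eps$ reward labels and a further $d_p/\eps^2$ transition-only trajectories suffice, and both totals are optimal. No curvature or coverage condition is needed, and the parameter norm enters only through its logarithm.
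\end{abstract}

\section{Introduction}

In longitudinal studies, states and treatments are often recorded routinely, whereas each measurement of the outcome has a price. A disability score, for instance, may take a specialist's examination. Whoever plans such a study has two budgets to set, one for trajectories and one for reward labels. It matters whether these budgets grow with the sum or with the product of the complexities of the outcome model and of the dynamics. In the second case, every refinement of the outcome model must be paid for once per direction of the dynamics.

\citet{zhang2025} introduced a model, GRASP-MDP, in which this question can be posed exactly. It keeps the $d_p$-dimensional linear transitions of \citet{jin2020}, and gives the reward a separate $d_r$-dimensional generalized linear model. Their application fits a logistic regression to a binary outcome and a beta regression to a bounded one. They propose the separation of rewards from transitions as a design principle, but their guarantees separate only in part. The offline bounds carry $d_r$ in the transition term, and their explicit rates require curvature and coverage. The online regret bound amounts to
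\begin{equation}\label{eq:source}
\{\underline g^{-2}d_r^2+d_p(d_r+d_p)^2\}/\eps^2
\end{equation}
fully labeled trajectories, up to logarithms and powers of the horizon. Here $\underline g$ is the smallest slope of the mean function, which in the logistic model is exponentially small in the parameter norm.

We settle the question for adaptively collected data and finitely many actions. The answer depends on the distribution of the reward around its mean, which the usual analyses see only through a variance or tail bound. Table~\ref{tab} gives the rates. To see why the noise matters, suppose that $d_p$ treatment paths lead to $d_p$ populations, and that the fitted reward model may be wrong in one of them, with errors of both signs. With beta rewards these errors show up as overdispersion, and the cost of checking a population does not depend on $d_r$. A mixture of Bernoulli laws, however, is again a Bernoulli law. With binary rewards, checking a population can therefore cost as much as refitting the model in it.

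\begin{table}[h]
\centering\small
\caption{Minimax rates, up to logarithms and powers of the horizon. Theorems~\ref{thm:general} and~\ref{thm:logistic} give the parameter ranges of the lower bounds.}\label{tab}
\begin{tabular}{llcc}
\toprule
Reward law & Mean model & Labels & Trajectories\\
\midrule
Bernoulli & any class & $Ad_rd_p/\eps^2$ & same as labels\\
Beta, Gaussian, Poisson & any class & $Ad_r/\eps^2+d_p\min\{Ad_r/\eps^2,A^2/\eps^4\}$ & same as labels\\
Bernoulli & logistic & $d_r/\eps^2+A(d_r+d_p)/\eps$ & labels $+\ d_p/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

Several lines of work bear on these results. General theories of exploration multiply a structural parameter by the size of a function class. The coverability bound of \citet{xie2023} gives $Ad_p(d_r+d_p)/\eps^2$ here. For low-rank transitions with unknown features and known rewards, \citet{huang2026} show that such a product is optimal. \citet{kong2022} bound the number of labels through the eluder dimension of the reward class, which we do not restrict. For finite-action logistic bandits, \citet{jun2021} and \citet{bae2026} obtain the optimal leading dependence on dimension, with bounds that still involve the inverse curvature. Closest in spirit is learning from $k$ fixed distributions, each of which can be sampled at will. There \citet{blum2017} obtained additive costs by alternately learning and testing, and \citet{nguyen2018} did so by multiplicative weights. For classification with VC dimension $d$, \citet{hanashiro2026} prove the rate $d/\eps+k\min\{d/\eps,\eps^{-2}\}$ under known noise levels, and a lower bound $k\sqrt d/\eps$ under unknown ones. The shape of our second rate and the role of certification are thus anticipated in their static problem. In ours, the distributions are indexed by all policies, and the learner must discover how to reach them.

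This paper has three results and one supporting method. First, we find the minimax rates for arbitrary reward classes, including a full product lower bound for binary rewards. Second, we characterize the noise families on a finite scale for which the costs add. Third, we find the label and trajectory complexities of the logistic model, which identify what transition-only data can and cannot replace. The method behind all the upper bounds turns a reward learner that is accurate under one policy into one that is accurate under every policy, in a number of rounds that does not depend on $d_r$ or $d_p$.

\section{Framework}

Consider an episodic MDP with a measurable state space, $A\ge2$ actions, horizon $H\ge2$ and a fixed initial state $x_1$. Write $z=(x,a)$. Given the past and $z_h=z$, the next state and the reward satisfy
\begin{equation}\label{eq:model}
x_{h+1}\sim P_h(\cdot\mid z)=\langle\phi_p(z),\mu_h(\cdot)\rangle,\qquad r_h\sim p_{f_h(z)}.
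\end{equation}
The map $\phi_p$ into $\R^{d_p}$ is known, and $\mu_h$ is an unknown vector of finite signed measures. Neither needs to be normalized. The unknown mean $f_h$ belongs to a known class $\F$ of $[0,1]$-valued functions. The \emph{noise family} $(p_m)_{m\in[0,1]}$ is known, and $p_m$ has mean $m$. The first step carries no reward, which can be arranged by prepending an idle step. The \emph{logistic model} has Bernoulli noise and
\[
f_h(z)=g(\langle\phi_r(z),\theta_h\rangle),\qquad g(v)=(1+e^{-v})^{-1},\qquad \|\phi_r(z)\|_2\le1,\quad\|\theta_h\|_2\le B,
\]
where $\phi_r(z)\in\R^{d_r}$ and $B\ge1$ are known. In the other models we set $B=1$.

We write $P_hV(z)=\int V\,dP_h(\cdot\mid z)$, which is linear in $\phi_p(z)$ for bounded $V$. The value of a policy is $V^\pi=\E_\pi\sum_{h=2}^Hf_h(z_h)$, and $\SubOpt(\pi)=\sup_{\pi'}V^{\pi'}-V^\pi$.

The learner generates at most $T$ trajectories adaptively. After seeing a state and choosing an action it may request the reward, at most $n$ times in all. Fix $\eps\in(0,1/2]$. The pair $(n,T)$ is \emph{achievable} in a model if, for every choice of the known ingredients, some learner returns $\widehat\pi$ with $\E\SubOpt(\widehat\pi)\le\eps$ for all values of the unknown ones. Throughout, $\tO(\cdot)$ hides a polynomial in $H$ and $\log(Ad_rd_pB/\eps)$. The constants $c,C>0$, and those in $\tO$, depend only on the noise family.

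\section{Learning Procedure}\label{sec:alg}

\subsection{Observed data and estimation principle}

Put $t=C_1\log(A^Hd_rd_pB/\eps)$ for a large constant $C_1$. All regressions on $\phi_p$ use one linear smoother. Take data $(z_i,y_i)_{i=1}^n$ with $y_i\in[0,1]$, and a query point $z_0=z$. Let $\phi_i=\phi_p(z_i)$, which is nonzero because $P_h1=1$. The $\ell_1$ Lewis weights of $\phi_0,\dots,\phi_n$ are the unique positive numbers with
\[
\omega_i^2=\phi_i^\top\mathbf M\phi_i,\qquad \mathbf M=\Big(\sum_{i=0}^n\phi_i\phi_i^\top/\omega_i\Big)^\dagger .
\]
They are the limit of a fixed-point iteration \citep{cohen2015}, so they are measurable and equivariant under permutations. With $w_{ji}=\phi_j^\top\mathbf M\phi_i/\omega_i$ and $\omega(z)=\omega_0$, define
\begin{equation}\label{eq:smoother}
\widehat L(z)=\sum_{i=1}^nw_{0i}y_i,\qquad b(z)=2\Big(t\sum_{i=1}^nw_{0i}^2y_i\Big)^{1/2}+4t\omega(z),\qquad L^+(z)=[\widehat L(z)+b(z)]_0^1,
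\end{equation}
where $[\cdot]_0^1$ clips to $[0,1]$. Let $\sigma(z)$ be $b(z)$ with every $y_i$ replaced by one. Then $b\le\sigma$, and $\sigma$ does not depend on the responses.

A general reward class has no useful pointwise confidence band. We ask instead for a bound on the reward error averaged over the preceding transition. By \eqref{eq:model}, that average is a $d_p$-dimensional function however large $\F$ is. For an estimate $\widehat f$ of $f_{h+1}$, put $\err_{\widehat f}(x)=\max_a|\widehat f-f_{h+1}|(x,a)$.

\begin{definition}[Certified learner]\label{def:cert}
A certified learner at level $\beta$ receives a step $h<H$ and a policy $\nu$. From fresh trajectories it computes $[0,1]$-valued functions $\widehat f$ and $u$ of $z$ such that
\[
\text{\rm(C1)}\ \ \E\,\E_\nu u(z_h)\le\beta,\qquad\quad
\text{\rm(C2)}\ \ \E\{P_h\err_{\widehat f}(z)-u(z)\}_+\le\beta A^{-H}\ \text{ for every }z.
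\]
\end{definition}

The certificate $u$ must be valid everywhere, but it has to be small only under $\nu$.

\subsection{The algorithm}

Set
\[
\beta=\frac{\eps}{400H^2},\qquad q=\max\{2,H\log A\},\qquad\alpha=\frac1{16Hq},\qquad\zeta=\frac{\alpha\beta}{315H},\qquad\Lambda=\frac{160\beta}\zeta .
\]
Let $K$ be the least odd integer above $16\alpha^{-1}\log(2/\beta)$. Put $J=2HK$ and $n_p=\lceil36\Lambda^2J^2td_p/\beta^2\rceil$.

For each $h<H$ the algorithm builds a set $\K_h$ of retained state-action pairs and a backup routine $\widehat P_h$. The next two subroutines, when run at step $h$, use these objects only at earlier steps.

\medskip\noindent\textbf{Plan$(W,h)$}, for $0\le W\le2$. Start from $\widehat Q_h=W$ and compute backward
\begin{equation}\label{eq:plan}
\widehat U_j(x)=\|\widehat Q_j(x,\cdot)\|_q\quad(j\le h),\qquad\widehat Q_j=\one_{\K_j}\widehat P_j\widehat U_{j+1}\quad(j<h).
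\end{equation}
The backup at step $j$ is called with range bound $M=2A^{(h-j)/q}\le2e$. Return the policy $\nu_j(a\mid x)\propto\widehat Q_j(x,a)^{q-1}$, taken to be uniform where $\widehat U_j(x)=0$.

\medskip\noindent\textbf{Boost$(h,\mathsf{Sub})$}, where $\mathsf{Sub}$ maps a policy to a $[0,1]$-valued function of $z$. Start from $W_0\equiv\beta$. For $k=1,\dots,K$ set
\[
\nu_k=\mathrm{Plan}(W_{k-1},h),\qquad u_k=\mathsf{Sub}(\nu_k),\qquad W_k=(1+\alpha)^{\one\{u_k>W_{k-1}\}-1/8}\,W_{k-1}.
\]
At each $z$, the weight $W_k(z)$ tracks an upper quantile of $u_1(z),u_2(z),\dots$, and the next policy seeks the places where this quantile is large. Replacing a maximum by an $\ell_q$ norm is a familiar device in online load balancing \citep{awerbuch1995}.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \emph{Transitions.} For $h=1,\dots,H-1$, run Boost at step $h$ with the following $\mathsf{Sub}$. In round $k$, draw $J$ batches of $n_p$ unlabeled trajectories under $\nu_k$. Read their pairs $z_h$, and store their next states $x_{h+1}$ unread. Return $u_k=\min\{1,\Lambda\max_{i\le J}\sigma_{k,i}\}$, where $\sigma_{k,i}$ is the width of batch $i$.

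After the $K$ rounds, put $\K_h=\{\min_ku_k<1\}$ and fix $k(z)\in\arg\min_ku_k(z)$. The $i$th later call of $\widehat P_h$, on a function $0\le V\le M$, opens batch $i$ of every round. It returns $\widehat P_hV(z)=M[\widehat L(z)]_0^1$, computed from the responses $V(x_{h+1})/M$ in the batch of round $k(z)$.
\item \emph{Rewards.} For $h=1,\dots,H-1$, run Boost at step $h$ with a certified learner as $\mathsf{Sub}$. Let $\widehat f_{h+1}$ be the pointwise median of its $K$ estimates. Put $\widehat f_1=f_1=0$.
\item \emph{Policy.} Return the greedy policy for $\widehat Q_H=\widehat f_H$ and $\widehat Q_h=\widehat f_h+\one_{\K_h}\widehat P_h\max_a\widehat Q_{h+1}(\cdot,a)$, using the range bound $M=H-h$.
\end{enumerate}
Each $\widehat P_h$ is called at most $2(H-1)K+1\le J$ times, so no batch is opened twice. Restricting an MDP to a well-explored set goes back to \citet{kearns2002}. Devoting each trajectory to a single step, to keep confidence intervals free of covering numbers, is also the approach of \citet{kayal2025}.

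\section{Theoretical Analysis}

The first statement reduces policy learning to certification. It makes no assumption on $\F$.

\begin{proposition}[Reduction]\label{prop}
Suppose that a certified learner at level $\beta$ uses at most $n_c$ trajectories, with at most one label each. Then Algorithm~1 satisfies $\E\SubOpt(\widehat\pi)\le\eps$, using $\tO(n_c)$ labels and $\tO(n_c+d_p/\eps^2)$ trajectories.
\end{proposition}

\begin{assumption}[Reward class]\label{as:class}
For every $\delta\in(0,1]$, the class $\F$ contains a sup-norm $\delta$-net with at most $(e/\delta)^{d_r}$ elements, where $d_r\ge1$.
\end{assumption}

\begin{assumption}[Tails]\label{as:tail}
For some $s\ge1$, $\E_{r\sim p_m}e^{\lambda(r-m)}\le e^{s^2\lambda^2}$ for all $m$ and all $|\lambda|\le1/s$.
\end{assumption}

Assumption~\ref{as:class} holds for finite classes with $\log|\F|\le d_r$. Up to a logarithmic factor, it holds for every model that is Lipschitz in $d_r$ bounded parameters.

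Call the noise \emph{checkable} if there are a bounded measurable function $\chi$ and constants $0<c_0\le C_0$ with
\begin{equation}\label{eq:check}
c_0(m-m')^2\le\E_{r\sim p_{m'}}\chi(m,r)\le C_0(m-m')^2\qquad\text{for all }m,m'\in[0,1].
\end{equation}
Call it \emph{smooth} if $m\mapsto dp_m/dp_{1/2}$ is twice continuously differentiable near $1/2$ as a map into $L^2(p_{1/2})$. The following exponential families are smooth, satisfy Assumption~\ref{as:tail}, and are checkable.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Noise & $\chi(m,r)$ & Mean under $p_{m'}$\\
\midrule
Beta with precision $\kappa$ & $(r-m)^2-r(1-r)/\kappa$ & $(m-m')^2$\\
Average of $\kappa+1\ge2$ independent Bernoulli draws & $(r-m)^2-r(1-r)/\kappa$ & $(m-m')^2$\\
Gaussian with variance $v$ & $1-e^{v/2}\cos(r-m)$ & $1-\cos(m-m')$\\
Poisson & $1-2^{1-r}e^{m/2}+e^m\one\{r=0\}$ & $(1-e^{(m-m')/2})^2$\\
\bottomrule
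\end{tabular}
\end{center}
These are overdispersion statistics in the sense of \citet{cox1983}. Paired labels are used for a related purpose by \citet{johnson2024}.

The lower bounds for general classes hold in the range
\begin{equation}\label{eq:range}
\eps\le c,\qquad d_p\ge4,\qquad H\ge\log_2d_p+2,\qquad d_r\ge C\log(Ad_p/\eps).
\end{equation}

\begin{theorem}[Arbitrary reward classes]\label{thm:general}
Let Assumptions~\ref{as:class} and~\ref{as:tail} hold, and put
\[
n_\times=\frac{Ad_rd_p}{\eps^2},\qquad n_+=\frac{Ad_r}{\eps^2}+d_p\min\Big\{\frac{Ad_r}{\eps^2},\frac{A^2}{\eps^4}\Big\}.
\]
\begin{enumerate}
\item[(a)] A pair with $n,T=\tO(n_\times)$ is achievable. For checkable noise, a pair with $n,T=\tO(n_+)$ is achievable.
\item[(b)] Assume \eqref{eq:range}. For Bernoulli noise, every achievable pair has $T\ge cn_\times$, and also $n\ge cn_\times$ if $T\le e^{d_r/16}$. For smooth noise, the same holds with $n_+$ in place of $n_\times$. These bounds hold even when the transitions are known.
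\end{enumerate}
\end{theorem}

At the smallest horizon allowed in \eqref{eq:range}, the bounds match up to polylogarithmic factors. Fix $A$ and $\eps$, and let $d_r=d_p=d$. One binary rating per visit then costs about $d^2$ visits, whereas two conditionally independent ratings per visit cost about $d$. Even exponentially many transition-only trajectories do not remove this gap. Remark~\ref{rem:beta} extends part~(a) to beta regression with unknown precision.

The next theorem identifies the property of the noise that is responsible. Call a family \emph{ambiguous} if $p_{m_0}=\int p_m\,\lambda(dm)$ for some $m_0$ and some probability measure $\lambda$ on $[0,1]$ other than the point mass at $m_0$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let Assumption~\ref{as:class} hold. Suppose that rewards take values in a fixed finite set and that $p_m$ is continuous in $m$.
\begin{enumerate}
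\item[(a)] If the family is not ambiguous, a pair with $n,T\le C_2\,\tO(d_r+d_p)$ is achievable, where $C_2$ depends only on the family, $A$, $H$ and $\eps$.
\item[(b)] If it is ambiguous, then in the range \eqref{eq:range} every achievable pair has $T\ge cd_rd_p$, and also $n\ge cd_rd_p$ if $T\le e^{d_r/16}$.
\end{enumerate}
\end{theorem}

Bernoulli noise is ambiguous, so separation for binary rewards can come only from the structure of the mean. The logistic model has enough structure.

\begin{theorem}[Logistic rewards]\label{thm:logistic}
In the logistic model, put
\[
n_*=\frac{d_r}{\eps^2}+\frac{A(d_r+d_p)}\eps,\qquad T_*=n_*+\frac{d_p}{\eps^2}.
\]
\begin{enumerate}
\item[(a)] A pair with $n=\tO(n_*)$ and $T=\tO(T_*)$ is achievable.
\item[(b)] Let $\eps\le c$, $d_r\ge3$, $d_p\ge4$, $H\ge\log_2d_p+2$ and $B\ge C\sqrt{d_r}A^2d_p^2\log(Ad_rd_p/\eps)$. Then every achievable pair has $n\ge cn_*$ and $T\ge cT_*$. The bound on $n$ holds for every $T$, even when the transitions are known.
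\end{enumerate}
\end{theorem}

For a fixed number of actions, Theorem~\ref{thm:logistic} replaces the cubic bound \eqref{eq:source} by $(d_r+d_p)/\eps^2$. It also replaces exponential dependence on $B$ by polylogarithmic dependence. One algorithm minimizes both budgets, so there is no trade-off between them. Transition-only data can pay the whole term $d_p/\eps^2$. They cannot pay the term $Ad_p/\eps$, which is the cost of looking for a rare favorable outcome along every path.

\section{Discussion and Conclusion}

The algebraic separation of a Bellman backup does not by itself make statistical costs add. They do add when the error of a fitted reward model can be checked more cheaply than the model can be refitted. For beta and count outcomes the dispersion provides such a check, and for logistic outcomes the sufficient statistic does. Both reward models fitted by \citet{zhang2025} therefore separate without a curvature condition. Binary outcomes with a flexible mean model do not.

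Our results concern adaptive data collection, a correctly specified noise family, and the quality of the final policy. They give no regret bound, and they do not improve guarantees for a fixed offline dataset. The powers of $H$ and $\log A$ hidden in $\tO$ are large and have not been optimized, whereas \eqref{eq:source} also covers infinite action sets. The algorithm for Theorem~\ref{thm:general} accesses $\F$ only through at most $HK$ least-squares fits. The logistic certificate involves a sum with exponentially many terms, so Theorem~\ref{thm:logistic} is a statistical result, and attaining it in polynomial time remains open.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs}

\paragraph{Proof roadmap.} Section~\ref{s:prop} proves the reduction. Sections~\ref{s:upper} and~\ref{s:logistic} construct the certified learners, and Sections~\ref{s:lower} and~\ref{s:loglower} prove the lower bounds. The three regression lemmas used along the way are in Section~\ref{s:tech}.

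\subsection{Proof of Proposition~\ref{prop}}\label{s:prop}

Define the seminorm
\[
\|W\|_h=\sup_\pi\E_\pi\Big[|W(z_h)|\prod_{j<h}\one_{\K_j}(z_j)\Big].
\]
The trajectory law of any policy is at most $A^H$ times that of the uniform policy. By Fubini's theorem, every random function $F\ge0$ therefore satisfies
\begin{equation}\label{eq:dom}
\E\|F\|_h\le A^H\sup_z\E F(z).
\end{equation}
Say that step $j$ is \emph{accurate} if every call of $\widehat P_j$, with range bound $M$, satisfies
\[
\E\|\one_{\K_j}(\widehat P_jV-P_jV)\|_j\le M\zeta.
\]

\begin{lemma}[Boosting over policies]\label{lem:boost}
Run Boost at step $h$. Suppose that all steps $j<h$ are accurate and that $\E\,\E_{\nu_k}u_k(z_h)\le\beta$ for all $k$. Put $\overline W=K^{-1}\sum_{k=1}^KW_{k-1}$ and $\mathcal J(z)=\{k:u_k(z)\le W_{k-1}(z)\}$. Then
\[
|\mathcal J(z)|\ge\frac{3K}4,\qquad\frac1K\sum_{k\in\mathcal J(z)}u_k(z)\le\overline W(z),\qquad\E\|\overline W\|_h\le60\beta .
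\]
\end{lemma}

\begin{proof}
A weight increases only when it is below one, so $W_k\le1+\alpha\le2$. Hence
\[
\beta(1+\alpha)^{K-|\mathcal J(z)|-K/8}=W_K(z)\le2.
\]
The choice of $K$ gives the first claim. The second is immediate. We prove the third in four steps.

\emph{A potential.} For $W\ge0$, run \eqref{eq:plan} with $P_j$ in place of $\widehat P_j$. Call the results $Q_j,U_j$, and put $\Phi(W)=U_1(x_1)$. Then $\Phi$ is monotone and positively homogeneous. Since $A^{H/q}\le e$, we have $\|W\|_h\le\Phi(W)\le e\|W\|_h$.

\emph{Smoothness.} We claim that
\begin{equation}\label{eq:smooth}
\Phi(W+D)+\Phi(W-D)\le(2+Hq\alpha^2)\Phi(W)\qquad\text{if }0\le D\le\alpha W.
\end{equation}
Let $Q_j^\pm,U_j^\pm$ correspond to $W\pm D$. Monotonicity and homogeneity give $|Q_j^+-Q_j^-|\le2\alpha Q_j$. For $q\ge2$, the space $\ell_q$ satisfies
\[
\tfrac12\big(\|v+w\|_q^2+\|v-w\|_q^2\big)\le\|v\|_q^2+(q-1)\|w\|_q^2
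\]
\citep{ball1994}. Thus $(Q_j^++Q_j^-)/2\le\rho Q_j$ implies $(U_j^++U_j^-)/2\le(\rho^2+q\alpha^2)^{1/2}U_j$. The positive linear map $\one_{\K_{j-1}}P_{j-1}$ preserves this inequality. Starting from $\rho=1$, we end with the factor $(1+hq\alpha^2)^{1/2}\le1+Hq\alpha^2/2$, which proves \eqref{eq:smooth}.

\emph{Planning error.} A pseudo-policy is a family of weights $\widetilde\pi_j(a\mid x)\ge0$ whose norm over $a$, in the dual of $\ell_q$, is at most one. Let $G_j^{\widetilde\pi}(D)$ be the integral of $D(z_j)\prod_{i<j}\one_{\K_i}(z_i)$ when these weights are used as action probabilities. The weights at a state sum to at most $A^{1/q}$, so $G_j^{\widetilde\pi}(D)\le e\|D\|_j$ for $D\ge0$. By H\"older's inequality, $\Phi(D)=\max_{\widetilde\pi}G_h^{\widetilde\pi}(D)$.

In Plan$(W,h)$, put $\delta_j=\one_{\K_j}|\widehat P_j\widehat U_{j+1}-P_j\widehat U_{j+1}|$. H\"older's inequality gives
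\[
G^{\widetilde\pi}_{j+1}(\widehat Q_{j+1})\le G^{\widetilde\pi}_j(\one_{\K_j}P_j\widehat U_{j+1}),\qquad G_1^{\widetilde\pi}(\widehat Q_1)\le\widehat U_1(x_1).
\]
Both are equalities for the pseudo-policy $\widetilde\nu_j=(\widehat Q_j/\widehat U_j)^{q-1}$, with $0/0=0$. Write $G=G_h^{\widetilde\nu}$. Telescoping once for a maximizing pseudo-policy and once for $\widetilde\nu$ yields
\[
\Phi(W)-G(W)\le2e\sum_{j<h}\|\delta_j\|_j .
\]
The expectation of the right side is at most $4e^2H\zeta\le30H\zeta$. The returned policy satisfies $\widetilde\nu_j\le A^{1/q}\nu_j$, so $G(D)\le e\,\E_\nu D(z_h)$ for $D\ge0$.

\emph{Recursion.} In round $k$, let $W=W_{k-1}$ and $D=\alpha W\one\{u_k>W\}$. Then $D\le\alpha u_k$, and $\Phi(W-D)\ge G(W)-G(D)$. By \eqref{eq:smooth},
\[
\Phi(W+D)\le(1+\alpha/16)\Phi(W)+\{\Phi(W)-G(W)\}+e\alpha\,\E_{\nu_k}u_k(z_h).
\]
Now $W_k=(1+\alpha)^{-1/8}(W+D)$. Since $\alpha\le1/64$, we have $(1+\alpha)^{-1/8}\le1-\alpha/9$ and $(1-\alpha/9)(1+\alpha/16)\le1-\alpha/21$. Therefore
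\[
\E\Phi(W_k)\le(1-\alpha/21)\E\Phi(W_{k-1})+30H\zeta+e\alpha\beta .
\]
As $\Phi(W_0)\le e\beta$, induction gives $\E\Phi(W_k)\le21e\beta+630H\zeta/\alpha\le60\beta$. Averaging over $k$ completes the proof.
\end{proof}

\paragraph{Transitions.} Suppose that all steps before $h$ are accurate. By Lemma~\ref{lem:reg}(b), the functions $u_k$ of stage~1 satisfy $\E\,\E_{\nu_k}u_k\le6\Lambda J(td_p/n_p)^{1/2}\le\beta$. Lemma~\ref{lem:boost} gives $\min_ku_k\le\frac43\overline W$, and hence
\begin{equation}\label{eq:exit}
\E\|\one_{\K_h^c}\|_h\le\E\|\min_ku_k\|_h\le80\beta .
\end{equation}
Consider the $i$th call of $\widehat P_h$, and condition on everything read before it. This fixes $V$ and the design points. The next states in the batches numbered $i$ have not been used, so they are independent draws from $P_h$ at those points, and Lemma~\ref{lem:reg}(a) applies. Let $F(z)$ count the rounds $k$ in which its conclusion fails at $z$. Then $\E F(z)\le3Ke^{-t}$. On $\K_h$ we have $\sigma_{k(z),i}(z)\le\min_ku_k(z)/\Lambda$, so
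\[
\one_{\K_h}|\widehat P_hV-P_hV|\le M\big(\Lambda^{-1}\min_ku_k+F\big).
\]
By \eqref{eq:dom} and \eqref{eq:exit}, the expected seminorm is at most $M(80\beta/\Lambda+3KA^He^{-t})\le M\zeta$. By induction, every step is accurate.

\paragraph{Rewards.} Let $(\widehat f^k,u_k)$ be the outputs of the certified learner at step $h$, and let $\widehat f$ be the median of the $\widehat f^k$. At any pair $(x,a)$, at least $K/2$ of the estimates are at least as far from $f_{h+1}$ as $\widehat f$ is. Any set $\mathcal J$ of at least $3K/4$ rounds contains at least $K/4$ of these. Hence $\err_{\widehat f}\le(4/K)\sum_{k\in\mathcal J}\err_{\widehat f^k}$. Integrating against $P_h(\cdot\mid z)$ with $\mathcal J=\mathcal J(z)$ gives
\[
P_h\err_{\widehat f}(z)\le4\overline W(z)+\frac4K\sum_{k=1}^K\{P_h\err_{\widehat f^k}(z)-u_k(z)\}_+ .
\]
By (C1), Lemma~\ref{lem:boost} applies. Together with (C2) and \eqref{eq:dom}, it yields
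\[
\E\|\widehat f_{h+1}-f_{h+1}\|_{h+1}\le\E\|P_h\err_{\widehat f}\|_h\le244\beta .
\]

\paragraph{Policy.} Consider the MDP that stops after the reward of step $h$ if $z_h\notin\K_h$. Stopping never raises the value of a policy, and lowers it by at most $H\sum_h\|\one_{\K_h^c}\|_h$. Stage~3 is value iteration in the stopped MDP. Its Bellman residual at step $h$ is at most $|\widehat f_h-f_h|+\delta_h$, where $\delta_h$ is the backup error on $\K_h$. Telescoping along the optimal policy and along the greedy policy bounds the loss in that MDP by $2\sum_h(\|\widehat f_h-f_h\|_h+\|\delta_h\|_h)$. Thus
\[
\E\SubOpt(\widehat\pi)\le488H\beta+2H^2\zeta+80H^2\beta\le\eps .
\]
Stage~1 uses at most $HKJn_p=\tO(d_p/\eps^2)$ unlabeled trajectories. Stage~2 uses at most $HKn_c$ trajectories and labels. \qed

\subsection{Proof of Theorems~\ref{thm:general}(a) and~\ref{thm:dichotomy}(a)}\label{s:upper}

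By Proposition~\ref{prop}, it suffices to construct certified learners. Fix $h$ and $\nu$, and write $f=f_{h+1}$. A \emph{uniform sample} follows $\nu$ through step $h$, takes a uniform action at step $h+1$, and requests its reward $r$. In each case below, $\widehat f$ is the estimator of Lemma~\ref{lem:ls} from $n_1$ uniform samples. Put
\[
D(z)=P_h\Big[\frac1A\sum_a(\widehat f-f)^2(\cdot,a)\Big](z).
\]
Then $D$ is linear in $\phi_p$, takes values in $[0,1]$, and satisfies
\[
P_h\err_{\widehat f}\le\sqrt{AD},\qquad\E\,\E_\nu D(z_h)\le Cd_r\log(en_1)/n_1 .
\]

\paragraph{Any noise.} Draw $n_1$ further points $z_i$ from step $h$ under $\nu$. By \eqref{eq:lewis}, $D(z)\le\omega(z)\{1+\sum_{i\ge1}D(z_i)\}$ for every $z$. By Lemma~\ref{lem:ls} and the Chernoff bound, the term in braces is at most $\Gamma=C\{d_r\log(en_1)+t\}$ with probability at least $1-2e^{-t}$. So $u=\min\{1,\sqrt{A\Gamma\omega}\}$ satisfies (C2). Lemma~\ref{lem:reg}(b) gives $\E\,\E_\nu u\le(A\Gamma d_p/n_1)^{1/2}$. Hence (C1) holds with $n_1=\tO(n_\times)$.

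\paragraph{Checkable noise.} Let $M=\sup|\chi|$. Draw $n_2$ further uniform samples, and regress
\[
y=\tfrac12+\chi(\widehat f(z_{h+1}),r)/(2M)
\]
on $z_h$ by \eqref{eq:smoother}. Given $\widehat f$, the regression function $L$ is linear in $\phi_p$. By \eqref{eq:check}, $c_0D\le2M(L-\frac12)\le C_0D$. Put
\[
u=\min\big\{1,\{2AM(L^+-\tfrac12)_+/c_0\}^{1/2}\big\}.
\]
Lemma~\ref{lem:reg}(a) gives (C2). By \eqref{eq:ucb} and Lemma~\ref{lem:reg}(b),
\[
\E\,\E_\nu u^2\le CA\Big\{\frac{d_r\log(en_1)}{n_1}+\Big(\frac{td_p}{n_2}\Big)^{1/2}+\frac{td_p}{n_2}+e^{-t}\Big\}.
\]
This is at most $\beta^2$ for $n_1=\tO(Ad_r/\eps^2)$ and $n_2=\tO(A^2d_p/\eps^4)$. Using the cheaper of the two learners proves Theorem~\ref{thm:general}(a).

\begin{remark}[Unknown beta precision]\label{rem:beta}
The same rate holds if $\tau=1/\kappa$ is unknown but at most a known constant $\tau_+$. Let $\delta=c\beta^2/A$, and let $v$ be the mean of $r(1-r)$ under a uniform sample. From $Ct/\delta^2$ extra samples, form the averages $\widehat a$ of $(r-\widehat f)^2$ and $\widehat v$ of $r(1-r)$. By Lemma~\ref{lem:ls} and Hoeffding's inequality, $|\widehat a-\tau v|\le\delta$ and $|\widehat v-v|\le\delta$ with probability at least $1-5e^{-t}$. On this event,
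\[
\underline\tau=\min\{\tau_+,(\widehat a-\delta)_+/(\widehat v+\delta)\}
\]
satisfies $\underline\tau\le\tau$ and $(\tau-\underline\tau)v\le2(1+\tau_+)\delta$. So $\chi=(r-m)^2-\underline\tau r(1-r)$ obeys the lower bound in \eqref{eq:check} with $c_0=1$, and its mean under a uniform sample is at most $\E_\nu D+C\delta$. The argument above uses nothing more.
\end{remark}

\paragraph{Families that are not ambiguous.} Let $\delta=\beta/(4A)$. We construct a bounded $\chi$ with
\begin{equation}\label{eq:peak}
|m-m'|\le\E_{p_{m'}}\chi(m,r)\le2\delta+C_\delta(m-m')^2,
\end{equation}
by a standard argument from Choquet theory \citep{phelps2001}. Let $\mathcal E\subset C[0,1]$ consist of the functions $m\mapsto\E_{p_m}\psi(r)$. Fix $m_0$. The functional
\[
\mathsf s(F)=\inf\{G(m_0):G\in\mathcal E,\ G\ge F\}
\]
is finite and sublinear on $C[0,1]$. By the Hahn--Banach theorem, some linear functional below $\mathsf s$ agrees with it at $F_0=|\cdot-m_0|$. This functional is positive and equals $G(m_0)$ on $\mathcal E$. It is therefore a probability measure $\lambda$ with $\int p_m\,\lambda(dm)=p_{m_0}$. So $\lambda$ is the point mass at $m_0$, and $\mathsf s(F_0)=0$.

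Hence there is $\psi_{m_0}$ whose mean function $G$ satisfies $G\ge F_0$ everywhere, and $G<\delta$ within distance $2\varrho$ of $m_0$ for some $\varrho\in(0,\delta]$. Cover $[0,1]$ by finitely many of the intervals $(m_0-\varrho,m_0+\varrho)$. Set $\chi(m,\cdot)=\psi_{m_0}+\delta$, using the first interval that contains $m$. The lower bound in \eqref{eq:peak} is the triangle inequality. The mean of $\chi$ is at most $2\delta$ when $|m-m'|$ is below the smallest radius, and is bounded otherwise. This gives the upper bound.

Regress as in the checkable case, and take $u=\min\{1,2AM(L^+-\frac12)_+\}$. Condition (C2) holds because $P_h\err_{\widehat f}\le2AM(L-\frac12)$. Moreover,
\[
\E\,\E_\nu u\le\beta/2+AC_\delta\,\E\,\E_\nu D+2AM(2\E b+3e^{-t}).
\]
Increase $t$ by $\log(1+M)$. Then (C1) holds with $n_1=\tO(d_r)$ and $n_2=\tO(d_p)$, up to factors that depend only on the family, $A$, $H$ and $\eps$. This proves Theorem~\ref{thm:dichotomy}(a). \qed

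\subsection{Proof of Theorem~\ref{thm:logistic}(a)}\label{s:logistic}

We combine two certificates. Lemma~\ref{lem:interval} gives intervals for the logit that are valid at every point. Under the sampling law they are typically short, unless the mean is close to $0$ or $1$. Where they are long we predict $0$ or $1$. The error of such a prediction equals the probability that a label disagrees with it, which can be estimated by regression on $\phi_p$.

\paragraph{The estimate.} Fix $h$ and $\nu$, and write $f=f_{h+1}$. The logistic class satisfies Assumption~\ref{as:class} with dimension $d_r\log(eB)$. Compute the estimator $\widetilde f$ of Lemma~\ref{lem:ls} from $n_1$ uniform samples, and put $\widehat y=\one\{\widetilde f\ge1/2\}$. Then
\begin{equation}\label{eq:round}
|\widehat y-f|\le8f(1-f)+16(\widetilde f-f)^2 .
\end{equation}
Indeed, the right side is at least one unless $\min\{f,1-f\}<1/4$ and $|\widetilde f-f|<1/4$. In that case the left side equals $\min\{f,1-f\}$.

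Let $\mathcal A_1(x)$ contain all actions. For $i=1,\dots,\lfloor\log_2A\rfloor+1$, do the following.
\begin{itemize}
\item Draw $n_1$ labeled samples that follow $\nu$ through step $h$ and then act uniformly in $\mathcal A_i(x_{h+1})$. Form the intervals $I_i(x,a)$ of Lemma~\ref{lem:interval}.
\item Call $(x,a)$ \emph{resolved} if $I_i(x,a)$ is nonempty and has length at most one. In that case let $\varpi_i(x,a)$ be the length of $g(I_i(x,a))$. Otherwise let it be zero.
\item Obtain $\mathcal A_{i+1}(x)$ by removing the $\lceil|\mathcal A_i|/2\rceil$ actions with the smallest $\varpi_i$. A removed action keeps its current status and its width $\varpi=\varpi_i$. Its estimate $\widehat f(x,a)$ is the midpoint of $g(I_i(x,a))$ if it is resolved, and $\widehat y(x,a)$ otherwise.
\end{itemize}
Every action is eventually removed, and $\sum_i|\mathcal A_i|\le2A$. The width of an action removed in round $i$ is at most twice the average of $\varpi_i$ over $\mathcal A_i(x)$. Define
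\[
G(x)=\max_a\varpi(x,a)+\sum_{a\text{ unresolved}}|\widehat y-f|(x,a).
\]
Then $\err_{\widehat f}(x)\le G(x)$ unless one of the intervals at $x$ misses its logit. For each fixed $x$, this exception has probability at most $CA\log(2A)\,te^{-t}$.

\paragraph{The mean of $G$.} Let $R$ be as in Lemma~\ref{lem:interval}, and consider an interval that contains the true logit. If the pair is unresolved, then $R>1/2$, so $f(1-f)\le4f(1-f)\min\{R^2,1\}$. If it is resolved, then $R\le1$. Since $\log g'$ is $1$-Lipschitz, we then have $\varpi_i\le2eRf(1-f)$, so $\varpi_i^2\le e^2f(1-f)\min\{R^2,1\}$.

Put $\Xi=t^4d_r/n_1$. By Lemma~\ref{lem:interval}, both $\varpi_i^2$ and $f(1-f)\one\{\text{unresolved}\}$ have expectation at most $C\Xi$ under the sampling law of round $i$. Together with \eqref{eq:round} and Lemma~\ref{lem:ls}, this gives
\[
\E\,\E_\nu G(x_{h+1})\le C\{\log(2A)\sqrt\Xi+A\Xi\}.
\]
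This is at most $\beta/6$ for $n_1=\lceil Ct^4d_r\{\log^2(2A)/\beta^2+A/\beta\}\rceil$. The requirement $t\ge\log(n_1B)$ of Lemma~\ref{lem:interval} holds when $C_1$ is large.

\paragraph{The certificate.} Draw $n_2$ further uniform samples. Writing $(x,a)=z_{h+1}$, regress
\[
y=\frac1{2A}\max_{a'}\varpi(x,a')+\frac12\one\{(x,a)\text{ unresolved},\ r\ne\widehat y(x,a)\}
\]
on $z_h$. The regression function is $L=P_hG/(2A)$. Put $u=\min\{1,2AL^+\}$. For each $z$, Lemma~\ref{lem:reg}(a) gives
\[
\E\{P_h\err_{\widehat f}(z)-u(z)\}_+\le3e^{-t}+CA\log(2A)\,te^{-t}\le\beta A^{-H}.
\]
By Lemma~\ref{lem:reg}(b), $\E b\le\E\,\E_\nu L+5td_p/n_2$. With \eqref{eq:ucb}, we obtain
\[
\E\,\E_\nu u\le3\,\E\,\E_\nu G+20Atd_p/n_2+6Ae^{-t}\le\beta
\]
for $n_2=\lceil80Atd_p/\beta\rceil$. The learner is certified and uses $\tO(n_*)$ samples. Proposition~\ref{prop} completes the proof. \qed

\subsection{Proof of Theorems~\ref{thm:general}(b) and~\ref{thm:dichotomy}(b)}\label{s:lower}

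\paragraph{The tree.} Let $k=2^{\lfloor\log_2d_p\rfloor}\ge4$. The parities of the first $\log_2k$ actions select a leaf $j\in[k]$ of a binary tree. The process stays at that leaf until step $H-1$, and then moves to a state $(j,\text{context})$ with a freshly drawn context. At each step there are at most $k$ possible laws for the next state. So \eqref{eq:model} holds with $\phi_p$ a coordinate vector. Rewards before step $H$ have a known constant mean. Only labels at step $H$ are informative, and there are at most $n'=\min\{n,T\}$ of them.

\paragraph{The reward class.} We use random expert advice. Let $\Pi$ be a law on $[0,1]^A$ whose marginals all equal a law $\lambda$ with mean $m_0$. A context consists of $N$ independent vectors $m^1,\dots,m^N$ drawn from $\Pi$. For $j\in[k]$ and $i\in[N]$, let $f_{j,i}$ equal $m^i_a$ for action $a$ at the last step of leaf $j$, and $m_0$ everywhere else. Let $\rho_m=dp_m/dp_{m_0}-1$, with norms taken in $L^2(p_{m_0})$. Suppose that $\|\rho_m\|^2\le\bar\rho$ for $\lambda$-almost every $m$, and put
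\[
\Delta=\E_\Pi\max_am_a-m_0>0,\qquad\iota=\int\|\rho_m\|^2d\lambda,\qquad\gamma=\Big\|\int\rho_m\,d\lambda\Big\|^2 .
\]

\begin{lemma}\label{lem:lower}
Let $N\ge\{CTA(1+\bar\rho)/\Delta\}^4$. If $\E\SubOpt<\Delta/8$ under every $f_{j,i}$, then
\[
n'\ge\frac{\log N}{32\iota}\qquad\text{and}\qquad n'\ge\frac k4\min\Big\{\frac{\log N}{32\iota},\frac1{1024\gamma}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\Pb_0$ be the law of the experiment when every label has law $p_{m_0}$. Fix a leaf $j$ and a number $\bar n\le\log N/(32\iota)$. Let $O_\tau$ indicate that trajectory $\tau$ carries one of the first $\lfloor\bar n\rfloor$ last-step labels at leaf $j$. Let $\Pb_i$ be the law under which these labels follow $f_{j,i}$ and all others follow $p_{m_0}$. On the event that leaf $j$ receives at most $\bar n$ labels, $\Pb_i$ agrees with the true law under $f_{j,i}$.

\emph{Frozen likelihood ratios.} Let $m^i_\tau$, $a_\tau$ and $r_\tau$ be the advice, action and label at the last step of trajectory $\tau$. Define $L_{i,0}=1$ and
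\[
L_{i,\tau}=L_{i,\tau-1}\{1+O_\tau I_{i,\tau}\,\rho_{m^i_{\tau,a_\tau}}(r_\tau)\},\qquad I_{i,\tau}=\one\{L_{i,\tau-1}\le\sqrt N\}.
\]
These are $\Pb_0$-martingales, as is their average $\overline L_\tau$. Put $\widetilde\Pb_i=L_{i,T}\cdot\Pb_0$ and $F_i=\{L_{i,T}>\sqrt N\}$. The measures $\Pb_i$ and $\widetilde\Pb_i$ coincide outside $F_i$.

Let $\psi$ take values in a Hilbert space, with $\|\psi\|\le\bar\psi$. The vectors $m^i_\tau$ are independent of one another and of earlier trajectories, and $\E_0I_{i,\tau}L_{i,\tau-1}^2\le\sqrt N$. Hence
\begin{equation}\label{eq:fluct}
\E_0\max_a\Big\|\frac1N\sum_iI_{i,\tau}L_{i,\tau-1}\Big\{\psi(m^i_{\tau,a})-\int\psi\,d\lambda\Big\}\Big\|^2\le\frac{A\bar\psi^2}{\sqrt N}.
\end{equation}
This bound holds however the learner chooses its actions and labels.

\emph{Freezing is rare.} Use the chain rule, the bound $\KL(p_m\|p_{m_0})\le\|\rho_m\|^2$, and \eqref{eq:fluct} with $\psi(m)=\|\rho_m\|^2$. They give
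\[
\frac1N\sum_i\KL(\widetilde\Pb_i\|\Pb_0)\le\iota\,\E_0\sum_\tau O_\tau\overline L_{\tau-1}+T\sqrt A\,\bar\rho N^{-1/4}\le\iota\bar n+1,
\]
because $\E_0\sum_\tau O_\tau\overline L_{\tau-1}=\E_0[\overline L_T\sum_\tau O_\tau]\le\bar n$. Since $\Pb_0(F_i)\le N^{-1/2}$, the data-processing inequality yields
\begin{equation}\label{eq:frozen}
\frac1N\sum_i\Pb_i(F_i)=\frac1N\sum_i\widetilde\Pb_i(F_i)\le\frac{\iota\bar n+1+\log2}{\log\sqrt N}\le\frac18 .
\end{equation}

\emph{First bound.} Suppose that it fails, and take $\bar n=n'$. Let $S$ be the set of $i$ for which the returned policy has suboptimality below $\Delta/2$ under $f_{j,i}$. For a fixed returned policy,
\[
|S|\Delta/2\le\E\max_a\Big|\sum_{i\in S}(m^i_a-m_0)\Big|\le\sqrt{A|S|},
\]
so $|S|\le4A/\Delta^2$. Outside $F_i$ we have $\Pb_i\le\sqrt N\,\Pb_0$. Therefore
\[
\frac1N\sum_i\Pb_i(i\in S)\le\frac18+\frac{4A}{\Delta^2\sqrt N}\le\frac12 .
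\]
The average risk is at least $\Delta/4$, a contradiction.

\emph{Second bound.} Suppose that it fails, and take $\bar n=4n'/k$. Let $\tau_*$ be the first time at which $\overline L_\tau>2$, or $T$ if there is none. Orthogonality of martingale increments and \eqref{eq:fluct} with $\psi(m)=\rho_m$ give
\[
\E_0(\overline L_{\tau_*}-1)^2\le8\gamma\bar n+2TA\bar\rho/\sqrt N\le1/64 .
\]
Also $(1-\overline L_T)_+\le|\overline L_{\tau_*}-1|$. So $N^{-1}\sum_i\widetilde\Pb_i$ is within $1/8$ of $\Pb_0$ in total variation. By \eqref{eq:frozen}, $N^{-1}\sum_i\Pb_i$ is within $1/4$. This holds for every leaf $j$.

Let $E_j$ be the event that leaf $j$ receives at most $\bar n$ last-step labels and that the returned policy reaches it with probability at most $1/2$. At most $k/4+1\le k/2$ of these events can fail together, so $\Pb_0(E_j)\ge1/2$ for some $j$. For this leaf, $N^{-1}\sum_i\Pb_i(E_j)\ge1/4$. On $E_j$, the suboptimality under $f_{j,i}$ is at least $\Delta/2$. The average risk is at least $\Delta/8$, a contradiction.
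\end{proof}

Take $N=\lfloor e^{d_r}/k\rfloor$. Then $\log|\F|\le d_r$, and $\log N\ge d_r/2$ in the range \eqref{eq:range}. In both applications below, $\bar\rho\le C$ and $\Delta>8\eps$. The lemma therefore applies whenever $T\le e^{d_r/16}$. If $T$ is larger, the claimed bounds on $T$ follow directly from \eqref{eq:range}.

For Theorem~\ref{thm:general}(b), let $m_0=1/2$ and $m_a=\frac12+20\eps(\one\{a=a_*\}-1/A)$, with $a_*$ uniform. Then $\Delta\ge10\eps$, and $\lambda$ has variance at most $400\eps^2/A$. Smoothness gives $\rho_m=(m-\frac12)\rho'+O((m-\frac12)^2)$ in $L^2$. Hence $\iota\le C\eps^2/A$ and $\gamma\le C\eps^4/A^2$, and the lemma yields $n'\ge cn_+$. For Bernoulli noise $\rho_m$ is affine in $m$, so $\gamma=0$ and $n'\ge cn_\times$.

For Theorem~\ref{thm:dichotomy}(b), take $(m_0,\lambda)$ from the definition of ambiguity, and let $\Pi=\lambda^{\otimes A}$. The law $\lambda$ has mean $m_0$ and is not a point mass, so $\Delta$ is bounded below by a positive constant of the family. The outcome set is finite, so $\iota\le\bar\rho\le C$. Finally $\gamma=0$, and the lemma yields $n'\ge cd_rd_p$. \qed

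\subsection{Proof of Theorem~\ref{thm:logistic}(b)}\label{s:loglower}

We use the same tree, with $\phi_r=0$ before step $H$, and keep the notation $n'=\min\{n,T\}$. It suffices to obtain each term from a separate family. The transitions are known in the first two families.

\paragraph{The term $d_r/\eps^2$.} Let the context $i$ be uniform on $[d_r]$. Put $\phi_r=(-1)^ae_i$, and let $\theta$ be uniform on $\{\pm16\eps\}^{d_r}$. Flipping $\theta_i$ changes the law of the data by at most $C\eps^2\E n_i$ in Kullback--Leibler divergence, where $n_i$ counts the labels in context $i$. If $n'\le cd_r/\eps^2$, Pinsker's and Jensen's inequalities show that the returned policy picks the wrong parity with average probability at least $1/4$. A wrong parity costs $\tanh(8\eps)>4\eps$, so the risk exceeds $\eps$.

\paragraph{The terms $Ad_r/\eps$ and $Ad_p/\eps$.} As in hard instances for logistic bandits \citep{dong2019}, we use saturation to hide a single good option. Take $s$ equally likely contexts, each with $M$ options. In the first case $s=\lfloor d_r/3\rfloor$ and the options are the $M=A$ actions. In the second case $s=1$ and the options are the $M=kA$ pairs of a leaf and a last action. In each context one option, chosen uniformly and independently, has mean $p=16\eps$. We show that $n'>sM/(32p)$.

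Suppose not, and first let all other options have mean zero. Fix a context $i$, and couple the experiment with a run in which every label in context $i$ is zero. That run is independent of the good option of context $i$, and the two runs agree until a label equal to one is seen there. The probability that the returned policy takes the good option is thus at most
\[
\Pb(n_i>4n'/s)+\frac{4n'p}{sM}+\frac1M .
\]
The average of this bound over $i$ is at most $\frac14+\frac18+\frac12=\frac78$.

Now let the other options have means at most $p/(16sM)$. This changes the law of the data by at most $1/512$ in total variation. The risk is then at least $(\frac18-\frac1{512})\frac{31}{32}p>\eps$.

It remains to realize such means. Give each context three coordinates of its own. In these coordinates, give option $o$ the feature $2^{-1/2}(\cos\vartheta_o,\sin\vartheta_o,1)$, where $\vartheta_o=2\pi o/M$. If $o_*$ is the good option, take the parameter block
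\[
\sqrt2\,(R\cos\vartheta_{o_*},\ R\sin\vartheta_{o_*},\ g^{-1}(p)-R).
\]
The good option has mean $p$, and every other logit is at most $-8R/M^2$. So $R=M^2\log(16sM/p)/8$ suffices, and then $\|\theta\|_2\le B$.

\paragraph{The term $d_p/\eps^2$ in $T_*$.} Let the last step have two states, with known means $g(1)$ and $g(-1)$. One unknown leaf leads to the better state with probability $\frac12+8\eps$, and the others do so with probability $\frac12$. Compare with the case in which all these probabilities are $\frac12$. By Pinsker's and Jensen's inequalities, the returned policy reaches the good leaf with average probability at most $1/k+C\eps\sqrt{T/k}$. If $T\le ck/\eps^2$, this is at most $1/2$, and the risk is at least $4\eps\{g(1)-g(-1)\}>\eps$. \qed

\section{Technical Lemmas}\label{s:tech}

\begin{lemma}[Regression on the transition features]\label{lem:reg}
Let $L$ be linear in $\phi_p$ with values in $[0,1]$, and let $t\ge1$. Given $z_1,\dots,z_n$, let $y_i\in[0,1]$ be independent with means $L(z_i)$.
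\begin{enumerate}
\item[(a)] For each fixed $z$, $|\widehat L(z)-L(z)|\le b(z)$ with conditional probability at least $1-3e^{-t}$.
\item[(b)] Suppose that the pairs are i.i.d.\ and that $z$ is an independent copy of $z_1$. Put $\bar L=\E L(z)$. Then
\[
\E\omega(z)\le\frac{d_p}n,\qquad\E b(z)\le2\sqrt{\frac{td_p\bar L}n}+\frac{4td_p}n,\qquad\E\sigma(z)\le2\sqrt{\frac{td_p}n}+\frac{4td_p}n,
\]
and
\begin{equation}\label{eq:ucb}
\E\{L^+(z)-L(z)\}_+\le2\E b(z)+3e^{-t}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
With sums over $0,\dots,n$, the definition of the weights and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lewis}
\sum_iw_{ji}\phi_i=\phi_j,\qquad|w_{ji}|\le\omega_j,\qquad\sum_j\omega_j=\operatorname{rank}\mathbf M\le d_p,\qquad\sum_jw_{ji}^2/\omega_j=1 .
\end{equation}

(a) The first two relations give
\[
|\widehat L(z)-L(z)|\le\omega_0+\Big|\sum_{i\ge1}w_{0i}\{y_i-L(z_i)\}\Big|.
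\]
Let $v=\sum_{i\ge1}w_{0i}^2L(z_i)$ and $\widehat v=\sum_{i\ge1}w_{0i}^2y_i$. By Bernstein's inequality, the last term is at most $\sqrt{2tv}+t\omega_0$ with probability at least $1-2e^{-t}$. The lower-tail inequality for sums of nonnegative variables gives $\widehat v\ge v-(2t\omega_0^2v)^{1/2}$ with probability at least $1-e^{-t}$. On that event $v\le2\widehat v+2t\omega_0^2$. Combining the bounds proves (a).

(b) Attach a response $y_0$ to $z_0=z$, so that the $n+1$ pairs are exchangeable. By the Cauchy--Schwarz inequality and the last two relations in \eqref{eq:lewis},
\[
\sum_j\Big(\sum_iw_{ji}^2y_i\Big)^{1/2}\le\Big(d_p\sum_iy_i\Big)^{1/2}.
\]
Exchangeability and Jensen's inequality now give the three bounds, the last by setting $y_i=1$. On the event in (a) we have $L\le L^+\le L+2b$ at $z$, which gives \eqref{eq:ucb}.
\end{proof}

\begin{lemma}[Least squares]\label{lem:ls}
Let Assumptions~\ref{as:class} and~\ref{as:tail} hold, and take $n$ i.i.d.\ pairs $(z_i,r_i)$ with mean function $f\in\F$. Let $\widetilde f$ minimize the squared loss over the $n^{-1/2}$-net of $\F$. For every $\tau>0$, with probability at least $1-e^{-\tau}$,
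\[
\E_z(\widetilde f-f)^2\le C\{d_r\log(en)+\tau\}/n .
\]
\end{lemma}

\begin{proof}
Let $f_0$ be a net point within $n^{-1/2}$ of $f$, and let $f_0+D$ be any net point. With $\xi=r-f(z)$, the excess loss over $f_0$ on one observation satisfies $X\ge D^2/2-2/n-2D\xi$. For $\lambda=1/(16s^2)$, Assumption~\ref{as:tail} gives
\[
\E e^{-\lambda X}\le e^{2\lambda/n}\,\E e^{-\lambda D^2/4}\le\exp(2\lambda/n-\lambda\E D^2/8).
\]
So the total excess loss is nonpositive with probability at most $\exp(2\lambda-n\lambda\E D^2/8)$. A union bound over the net completes the proof.
\end{proof}

The last lemma avoids linearizing the logistic likelihood. It combines a shift identity for exponential families, of the kind studied by \citet{hudson1978}, with the entropy-increment argument used to compare shifted random walks \citep{benjamini2015}.

\begin{lemma}[Logistic intervals without curvature]\label{lem:interval}
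Let $(\phi_i,y_i)_{i=1}^n$ be i.i.d., with $n\ge2$, $\phi_i\in\R^d$, $\|\phi_i\|_2\le1$ and $y_i\sim\mathrm{Bernoulli}\{g(\langle\phi_i,\theta\rangle)\}$. Let $\|\theta\|_2\le B$, $B\ge1$ and $t\ge\max\{1,\log(nB)\}$. There is a randomized rule that assigns to every $\phi$ a possibly empty interval $I(\phi)$ with the following properties.
\begin{enumerate}
\item[(a)] For every fixed $\phi$, $\Pb\{\langle\phi,\theta\rangle\notin I(\phi)\}\le Cte^{-t}$.
\item[(b)] Let $\phi$ be an independent copy of $\phi_1$, and put $R=\sup_{v\in I(\phi)}|v-\langle\phi,\theta\rangle|$, with $\sup\emptyset=0$. Then
\[
\E\big[g'(\langle\phi,\theta\rangle)\min\{R^2,1\}\big]\le Ct^4d/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\varsigma=e^{-t}/B$, draw $\xi\sim N(0,\mathbf I_d)$, and put
\[
S=\sum_{i=1}^ny_i\phi_i+\varsigma\xi,\qquad\Psi(w)=\sum_{y'\in\{0,1\}^n}\exp\Big(-\frac{\|w-\sum_iy_i'\phi_i\|_2^2}{2\varsigma^2}\Big).
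\]
For $m\in\mathcal M=\{\pm2^j:0\le j\le\lceil\log_2n\rceil\}$, let $\ell_m=\log\{\Psi(S-m\phi)/\Psi(S)\}$. Define
\[
I(\phi)=\{v\in\R:\ \ell_m-mv\le t\ \text{ for all }m\in\mathcal M\}.
\]
Given the design, the laws of $S$ and $S+\varsigma^2\theta$ differ by at most $\varsigma B=e^{-t}\le1/n$ in total variation. We may therefore prove both claims with $S$ replaced by $S+\varsigma^2\theta$. Completing the square shows that the conditional density of this statistic is
\[
\mathsf q(w)\propto e^{\langle\theta,w\rangle}\Psi(w).
\]

\emph{Coverage.} Write $v_*=\langle\phi,\theta\rangle$. The ratio
\[
E_m=\mathsf q(S-m\phi)/\mathsf q(S)=e^{\ell_m-mv_*}
\]
has conditional mean one. Markov's inequality and $|\mathcal M|\le Ct$ prove (a).

\emph{Length.} Condition on the design and on $\phi$. Let $\mathsf H$ be the $L^2$ distance between $\sqrt{\mathsf q}$ and $\sqrt{\mathsf q(\cdot-\phi)}$. By translation invariance and the triangle inequality, $\E(1-\sqrt{E_m})^2\le m^2\mathsf H^2$. Hence $\Pb(E_m<1/e)\le7m^2\mathsf H^2$. If $E_m$ and $E_{-m}$ are both at least $1/e$, then every $v\in I(\phi)$ satisfies $|m(v-v_*)|\le t+1\le2t$. Thus $\Pb(R>2t/m)\le14m^2\mathsf H^2$ for positive $m\in\mathcal M$. Summing over these dyadic ranges gives
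\begin{equation}\label{eq:length}
\E[\min\{R^2,1\}\mid\text{design},\phi]\le Ct^3\mathsf H^2+4t^2/n^2 .
\end{equation}

\emph{Entropy.} Put $\phi_{n+1}=\phi$, give it a label $y_{n+1}$, and let $S_k=\sum_{i\le k}y_i\phi_i+\varsigma\xi+\varsigma^2\theta$. Let $\mathsf h_k$ be the differential entropy of $S_k$ conditional on $\boldsymbol\phi=(\phi_1,\dots,\phi_{n+1})$. Writing $\mathsf I$ for mutual information, symmetry gives
\[
\mathsf h_k-\mathsf h_{k-1}=\mathsf I(y_k;S_k\mid\boldsymbol\phi)=\mathsf I(y_1;S_k\mid\boldsymbol\phi).
\]
By data processing, this is nonincreasing in $k$. The conditional covariance of $S_{n+1}$ is at most $(\varsigma^2+n+1)\mathbf I_d$, and the Gaussian law maximizes entropy for a given covariance. Therefore
\[
\mathsf I(y_{n+1};S_{n+1}\mid\boldsymbol\phi)\le\frac{\mathsf h_{n+1}-\mathsf h_0}{n+1}\le\frac d{2(n+1)}\log\Big(1+\frac{n+1}{\varsigma^2}\Big)\le\frac{Ctd}n .
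\]
Now fix $\boldsymbol\phi$. Let $p=g(v_*)$, $\mathsf q_1=\mathsf q(\cdot-\phi)$ and $\bar{\mathsf q}=p\mathsf q_1+(1-p)\mathsf q$. The information between $y_{n+1}$ and $S_{n+1}$ is
\[
p\KL(\mathsf q_1\|\bar{\mathsf q})+(1-p)\KL(\mathsf q\|\bar{\mathsf q})\ge p\|\sqrt{\mathsf q_1}-\sqrt{\bar{\mathsf q}}\|_2^2+(1-p)\|\sqrt{\mathsf q}-\sqrt{\bar{\mathsf q}}\|_2^2\ge p(1-p)\mathsf H^2 .
\]
Since $p(1-p)=g'(v_*)$, we obtain $\E[g'(v_*)\mathsf H^2]\le Ctd/n$. Together with \eqref{eq:length}, this proves (b).
\end{proof}

\end{document}
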